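# Tsybakov Noise Forces Quasi-Polynomial Complexity for Two Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diakonikolas, Kontonis, Tzamos and Zarifis learned an origin-centered halfspace with Tsybakov noise in quasi-polynomial time, and later work reduced this to polynomial time. We show that, for Statistical Query (SQ) algorithms, the improvement cannot be extended to a second halfspace. For every fixed noise exponent, learning a balanced intersection of two origin-centered halfspaces to error $\epsilon$ under the Gaussian distribution has SQ complexity $d^{\Omega(\sqrt{\log(1/\epsilon)})}$. The exponent is optimal: we give an algorithm with running time $d^{O(\sqrt{\log(1/\epsilon)})}2^{\mathrm{polylog}(1/\epsilon)}$. Under any constant level of Massart noise, the same algorithm runs in time $\mathrm{poly}(d,1/\epsilon)$. Thus a natural Gaussian learning problem separates the Massart and Tsybakov models superpolynomially.

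## 1 Introduction

### 1.1 Background and Motivation

Massart noise keeps every flipping probability away from $1/2$. Tsybakov noise [Tsy04] only requires that probabilities near $1/2$ be rare. We use the following Gaussian versions of the two models.

**Definition 1.1 (Learning with Tsybakov or Massart Noise).** Let $f:\mathbb R^d\to\{\pm1\}$ be an unknown member of a concept class. An example is a pair $(x,y)$, where $x\sim\mathcal N(0,I)$ and $y$ is $f(x)$ flipped with an unknown probability $\eta(x)\le1/2$. For $\alpha\in(0,1)$, write $\kappa=(1-\alpha)/\alpha$.

- The noise is *$(\alpha,A)$-Tsybakov* if $\Pr[\eta(x)\ge1/2-t]\le At^{1/\kappa}$ for all $0<t\le1/2$.
- The noise is *$\gamma$-Massart* if $1-2\eta(x)\ge\gamma$ for all $x$.

The learner must output, with probability at least $2/3$, a hypothesis $h$ with $\Pr[h(x)\ne f(x)]\le\epsilon$.

For one origin-centered halfspace and fixed $A$, [DKTZ20b] obtained running time $d^{O(\log^2(1/\epsilon)/\alpha^2)}$, for a large family of marginals. This separated Tsybakov learning from agnostic learning in the SQ model. They asked whether polynomial time is possible. For fixed $\alpha$ and log-concave marginals, [DKKTZ20] showed that it is. For one halfspace, therefore, Tsybakov noise is at most polynomially harder than Massart noise.

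Two questions remain. How far beyond one halfspace does the polynomial bound extend? And can Tsybakov noise make a Gaussian learning problem intractable when Massart noise does not?

### 1.2 Our Contributions

We answer both questions by adding one halfspace.

**Definition 1.2 (Balanced Intersections).** For unit vectors $w_1,w_2$, let $f_{w_1,w_2}(x)=1$ if $\langle w_1,x\rangle\ge0$ and $\langle w_2,x\rangle\ge0$, and let it be $-1$ otherwise. The class $\mathcal C_d$ consists of these functions with $\langle w_1,w_2\rangle\ge0$.

This class contains all origin-centered halfspaces, and each member takes each label with probability at least $1/4$. Its VC dimension is $O(d)$, so $\mathrm{poly}(d,1/\epsilon)$ examples suffice for fixed $(\alpha,A)$ [MN06]. Our main result is a computational lower bound.

**Theorem 1.3 (SQ Lower Bound).** *Fix $\alpha\in(0,1)$ and $A\ge4^{1/\kappa}$. Let $\epsilon$ be sufficiently small and $d\ge\log^2(1/\epsilon)$. Every SQ algorithm that learns $\mathcal C_d$ with $(\alpha,A)$-Tsybakov noise makes $2^{\Omega(\sqrt d)}$ queries or uses tolerance*
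$$d^{-\Omega\left(\sqrt{\kappa\log(1/\epsilon)}\right)}.$$

The theorem applies however close $\alpha$ is to $1$. Moreover, all the hard targets are $O(\epsilon)$-close to one known halfspace, so a slight crease in the decision boundary is enough. We complement it with an algorithm.

**Theorem 1.4 (Matching Algorithm).** *For fixed $(\alpha,A)$ and sufficiently small $\epsilon$, the class $\mathcal C_d$ is learnable with $(\alpha,A)$-Tsybakov noise in time*
$$d^{O\left(\sqrt{\kappa\log(1/\epsilon)}\right)}\cdot 2^{O_\alpha(\log^4(1/\epsilon))}.$$
*For every constant $\gamma>0$, it is learnable with $\gamma$-Massart noise in time $\mathrm{poly}(d,1/\epsilon)$. Both learners can be implemented with statistical queries.*

Theorems 3.1 and 4.1 give more detailed statements. They also determine the optimal exponent of $d$ under Massart noise as $\gamma\to0$, for any sufficiently small constant $\epsilon$. The resulting picture is as follows.

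| Noise | One halfspace | Two halfspaces (this paper) |
|---|---|---|
| Massart, constant $\gamma$ | polynomial | polynomial |
| Massart, $\gamma\to0$ | $\mathrm{poly}(d,1/\epsilon,1/\gamma)$ [DKTZ20a] | SQ exponent $\Theta(\sqrt{\log(1/\gamma)})$ |
| Tsybakov, fixed $\alpha$ | polynomial [DKKTZ20] | SQ exponent $\Theta(\sqrt{\kappa\log(1/\epsilon)})$ |

The lower bound applies to every family of marginals that contains the Gaussian, including the family of [DKTZ20b]. Our algorithm is specific to the Gaussian. We leave open the optimal exponent for general log-concave marginals.

### 1.3 Overview of Techniques

Noise can erase all low-degree moments of a concept unless some polynomial has almost all of its $L^1$ mass where its sign agrees with the concept. For a halfspace, the defining linear form agrees everywhere. For a quadrant, we show that a degree-$k$ polynomial must put a $2^{-O(k^2)}$ fraction of its mass on the wrong side.

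The reason is a parity obstruction. At some pair of scales $|z_1|,|z_2|\ge2^{-O(k)}$, one monomial dominates the polynomial. The signs of a monomial at the four points $(\pm z_1,\pm z_2)$ multiply to $+1$, whereas the labels of the quadrant multiply to $-1$.

By duality, an adversary who may lower $1-2\eta$ to $2^{-O(k^2)}$ can erase $k$ moments. We apply this to two halfspaces whose normals make an angle $\Theta(\epsilon)$. Their corner matters only in a band of mass about $\epsilon$. On that band, the Tsybakov condition allows $1-2\eta\approx\epsilon^\kappa$. This gives $k^2\approx\kappa\log(1/\epsilon)$.

For the algorithm, rational approximation of the sign function gives a polynomial of degree $O(k)$ whose wrong-sign part is $2^{-\Omega(k^2)}$. We use it to show that moments of degree $O(k)$ reveal any direction that is still missing. These moments yield a subspace, of dimension independent of $d$, that nearly contains both normals. Inside the subspace we can afford reweightings of much higher degree, and we reach constant error. Localization then reduces the error geometrically. It preserves the Massart parameter $\gamma$, but it may increase the Tsybakov parameter $A$ to $A/\epsilon$. This accounts for the two running times.

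### 1.4 Related Work

The closest lower bound is due to [DKKTZ22]. They prove SQ bounds of $d^{\Omega(\log(1/\epsilon))}$ for very biased halfspaces with Massart noise, and for origin-centered halfspaces when $\eta=1/2$ on a set of positive mass. The first bound already holds for constant Massart noise, and the second instance violates the Tsybakov condition. Hence neither separates the two models. We borrow their duality between moment matching and sign-matching polynomials, and their idea of placing a hard instance in a band. The step from moments to queries follows [DKS17, DKPZ21].

Without distributional assumptions, halfspaces can be learned with constant advantage under constant Massart noise [DGT19], but not by efficient SQ algorithms under Tsybakov noise [NT22]. In that setting, learning to small error is hard in both models. We know of no earlier separation for learning to arbitrary accuracy.

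The difficulty of sign-representing an intersection goes back to Minsky and Papert [MP69]. For two majorities on $n$ bits, the threshold degree is $\Theta(\log n)$. The upper bound is due to Beigel, Reingold and Spielman [BRS95], using Newman's approximation [New64]. The lower bound is due to Sherstov [She13], improving on [OS10]. Lemma 3.2 is a quantitative continuous counterpart of that lower bound, with a direct proof. Lemma 4.3 adapts the construction of [BRS95].

For $\mathcal C_d$ with Tsybakov noise, agnostic learning [KOS08] gives time $d^{\mathrm{poly}(1/\epsilon^{1/\alpha})}$. The faster agnostic algorithms of [DKS18, DIKZ25, DIKM26] approximate the optimal error only up to a factor, which does not identify the target. Lower bounds for two Gaussian halfspaces are known under distribution shift [KSV24, DIKM26], which is a different problem.

Our algorithm builds on reweighting certificates [DKTZ20b], influence matrices [DKKTZ21], iterative subspace approximation [DIKZ25], multicalibration updates [HKRR18], and Gaussian rejection sampling [DKS18].

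## 2 Preliminaries

Logarithms are base $2$. We write $|v|$ for the Euclidean norm, $\|g\|_r$ for the Gaussian $L^r$ norm, $\Pi_V$ for orthogonal projection, and $(t)_\pm=\max(\pm t,0)$. The conditional mean of the label is
$$\mu(x)=\mathbf E[y\mid x]=f(x)(1-2\eta(x)).$$
Running times are measured in the real-arithmetic model.

An SQ algorithm [Kea98] adaptively submits functions $\psi(x,y)\in[-1,1]$. For each, it receives $\mathbf E\psi$ up to an adversarial additive error bounded by the tolerance.

We use two standard facts from Gaussian analysis; see [O'D14].

**Fact 2.1 (Hypercontractivity).** *A polynomial $p$ of degree at most $n$ satisfies $\|p\|_r\le(r-1)^{n/2}\|p\|_2$ for $r\ge2$. By the Hölder and Paley–Zygmund inequalities, $\|p\|_2\le3^n\|p\|_1$ and $\Pr[|p|\ge\|p\|_1/2]\ge9^{-n}/4$.*

**Fact 2.2 (Hermite Expansion).** *Let $g^{=j}$ be the degree-$j$ Hermite part of $g$, and let $x^\lambda$ be a $\lambda$-correlated Gaussian copy of $x$. Then $\mathbf E[g(x^\lambda)\mid x]=\sum_j\lambda^jg^{=j}(x)$. For polynomials $p,q$,*
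$$\mathbf E|\nabla p|^2\le\deg(p)\|p\|_2^2,\qquad \mathrm{Cov}(p,q)=\int_0^1\mathbf E\langle\nabla p(x),\nabla q(x^\lambda)\rangle\,d\lambda .$$

The next fact is a form of a standard consequence of the noise condition [Tsy04, DKTZ20b].

**Fact 2.3.** *Under $(\alpha,A)$-Tsybakov noise, a set $S$ of probability $p$ satisfies $\mathbf E[|\mu|\mathbf 1_S]\ge p\,(p/(2A))^\kappa$.*

*Proof.* Put $t=(p/(2A))^\kappa$. The noise condition at $1/2$ forces $A\ge2^{1/\kappa}$, so $t\le1/2$. Hence $\Pr[|\mu|\le2t]\le p/2$, and $|\mu|>2t$ on at least half of $S$. ∎

## 3 Hiding a Corner from Statistical Queries

This section proves the following lower bound, whose first part implies Theorem 1.3.

**Theorem 3.1 (SQ Hardness under Gaussian Marginals).** *There is a universal constant $c>0$ with the following property. Consider either of these settings:*

*(a) $(\alpha,A)$-Tsybakov noise, with $A\ge4^{1/\kappa}$, $\epsilon\le\epsilon_0(\alpha)$ and $k=\lfloor c\sqrt{\kappa\log(1/\epsilon)}\rfloor$;*

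*(b) $\gamma$-Massart noise, with $\epsilon\le c$ and $k=\lfloor c\sqrt{\log(1/\gamma)}\rfloor$.*

*If $k\ge1$ and $d\ge\max(k^3,1/c)$, then every SQ algorithm that learns $\mathcal C_d$ to error $\epsilon$ with tolerance $d^{-k/8}$ makes at least $2^{c\sqrt d}$ queries.*

For $s\in\mathbb R$ and $z\in\mathbb R^2$, let $\phi_s(z)=1$ if $z_1,z_2\ge-s$, and let $\phi_s(z)=-1$ otherwise. Thus $\phi_s$ is a quadrant with its corner at $(-s,-s)$.

### 3.1 Existence of Moment-Matching Noise

We first show that no polynomial can disagree with the quadrant everywhere, with a quantitative margin.

**Lemma 3.2 (Dominant Monomial).** *Let $p(z)=\sum_{0\le i,j\le k}c_{ij}z_1^iz_2^j$, and suppose $M=\max|c_{ij}|>0$. There is a rectangle in $[-1,1]^2$, of area $2^{-O(k)}$, on which $\phi_0p\ge2^{-O(k^2)}M$.*

*Proof.* For integers $a,b$, give the index $(i,j)$ the weight $|c_{ij}|\,128^{-ia-jb}$. Let $(I(a,b),J(a,b))$ be an index of maximum weight.

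For fixed $b$, the function $I(a,b)$ is non-increasing in $a$. Indeed, suppose $(i,j)$ is maximal at $a$ and $(i',j')$ is maximal at $a'$. Multiplying the two maximality inequalities gives $(i-i')(a'-a)\ge0$.

Consequently, for each $b$, at most $2k$ values of $a$ satisfy $I(a-1,b)\ne I(a+1,b)$. The same holds for $J$ with the roles of $a$ and $b$ exchanged. Since $4k(4k+1)<(4k+1)^2$, some $(a,b)\in\{1,\dots,4k+1\}^2$ satisfies
$$I(a\pm1,b)=I(a,b)=:i,\qquad J(a,b\pm1)=J(a,b)=:j.$$

The relative weights of indices with first coordinate $i$ do not depend on $a$. Hence $(i,j)$ is also maximal at $(a\pm1,b)$, and likewise at $(a,b\pm1)$. Let $W$ be its weight at $(a,b)$. Maximality at the four neighbors implies that an index at $\ell_\infty$-distance $r$ from $(i,j)$ has weight at most $128^{-r}W$ at $(a,b)$.

Consider the four rectangles defined by
$$128^{a}|z_1|\in[1,2],\qquad128^{b}|z_2|\in[1,2].$$
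Each has area $2^{-O(k)}$. On them, the other monomials have total absolute value at most
$$\sum_{r\ge1}8r\,(4/128)^r<1/2$$
times that of $c_{ij}z_1^iz_2^j$. So $p$ has the sign of this monomial, and
$$|p|\ge W/2\ge128^{-2k(4k+1)}M/2.$$

The four signs of the monomial multiply to $+1$, and the four values of $\phi_0$ multiply to $-1$. Therefore $\phi_0p$ is positive on at least one of the rectangles. ∎

**Lemma 3.3.** *There is a universal $C_0\ge1$ such that the following holds for $k\ge1$, $\gamma_k=2^{-C_0k^2}$, and every polynomial $p$ on $\mathbb R^2$ of degree at most $k$.*

1. *If $|s|\le4\sqrt k$, then $\mathbf E[(\phi_sp)_+]\ge\gamma_k\|p\|_1$.*
2. *If $|s|>4\sqrt k$, then $|\mathbf E[(\phi_s-\mathrm{sign}(s))\,p]|\le\|p\|_1/3$.*

*Proof.* For Item 1, expand $p$ in the variables $z_1+s$ and $z_2+s$, and let $M$ be its largest coefficient in absolute value. Gaussian moment bounds give $\|p\|_1\le(k+1)^2(5\sqrt k)^{2k}M$. The Gaussian density is at least $2^{-O(k)}$ on $(-s,-s)+[-1,1]^2$. Integrating over the rectangle from Lemma 3.2 gives $\mathbf E[(\phi_sp)_+]\ge2^{-O(k^2)}M$.

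For Item 2, we have $\Pr[\phi_s\ne\mathrm{sign}(s)]\le e^{-s^2/2}\le e^{-8k}$. By Cauchy–Schwarz and Fact 2.1, the left side is at most $2e^{-4k}3^k\|p\|_1\le\|p\|_1/3$. ∎

Duality turns these inequalities into a noise function.

**Proposition 3.4.** *Let $\nu_0(s)=\frac34\mathrm{sign}(s)\mathbf 1\{|s|>4\sqrt k\}$. There is a measurable $\nu:\mathbb R\times\mathbb R^2\to[-1,1]$ such that:*

1. *$\phi_s(z)\nu(s,z)\ge\gamma_k$ when $|s|\le4\sqrt k$, and $\phi_s(z)\nu(s,z)\ge1/2$ otherwise;*
2. *for almost every $s$, the function $\nu(s,\cdot)-\nu_0(s)$ is orthogonal to all polynomials of degree at most $k$.*

*There is also a function $\nu^*:\mathbb R^2\to[-1,1]$ with $\phi_0\nu^*\ge\gamma_k$ that is orthogonal to all such polynomials.*

*Proof.* Work in the Gaussian space $L^2(\mathbb R^3)$. The $[-1,1]$-valued functions satisfying Item 1 form a closed, bounded, convex set $\mathcal K$, which is therefore weakly compact. Let $\mathcal P$ be the closed subspace of polynomials of degree at most $k$ in $z$ whose coefficients are square-integrable functions of $s$. We must show that $\nu_0\in\Pi_{\mathcal P}\mathcal K$.

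If not, the separation theorem gives $p\in\mathcal P$ with $\mathbf E[\nu p]<\mathbf E[\nu_0p]$ for all $\nu\in\mathcal K$. Choose $\nu\in\mathcal K$ so that $\phi_s\nu=1$ where $\phi_sp\ge0$, and $\phi_s\nu$ equals its lower bound elsewhere. For $|s|\le4\sqrt k$, Lemma 3.3 gives
$$\mathbf E_z[\nu p]=\mathbf E_z(\phi_sp)_+-\gamma_k\mathbf E_z(\phi_sp)_-\ge0=\nu_0(s)\,\mathbf E_zp.$$
For the remaining $s$, it gives
$$\mathbf E_z[\nu p]=\tfrac34\mathbf E_z[\phi_sp]+\tfrac14\mathbf E_z|p|\ge\nu_0(s)\,\mathbf E_zp.$$
Integrating over $s$ yields a contradiction.

The same argument in $L^2(\mathbb R^2)$, with $s=0$ fixed, produces $\nu^*$. ∎

### 3.2 From Moments to Queries

*Proof of Theorem 3.1.* We begin with setting (a).

**The instances.** Let $m=\lfloor(d-1)/2\rfloor$. Write $x=(x_0,x',x'')\in\mathbb R\times\mathbb R^m\times\mathbb R^m$, ignoring one coordinate if necessary. Hoeffding's inequality for random sign vectors gives a set $\mathcal U$ of $2^{\Omega(\sqrt d)}$ unit vectors in $\mathbb R^m$ with $|\langle u,u'\rangle|\le d^{-1/4}$ for distinct $u,u'$.

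For $u\in\mathcal U$ and $\theta\in(0,1]$, define
$$z_u=(\langle u,x'\rangle,\langle u,x''\rangle),\qquad f_u(x)=\phi_{x_0/\theta}(z_u),\qquad\mu_u(x)=\nu(x_0/\theta,z_u).$$
The normals of $f_u$ are proportional to $(1,\theta u,0)$ and $(1,0,\theta u)$. Thus $f_u\in\mathcal C_d$, and $f_u$ is $O(\theta)$-close to $\mathrm{sign}(x_0)$. Let $\mathcal D_u$ have Gaussian marginal and conditional label mean $\mu_u$. This mean has the sign of $f_u$.

For $u\ne u'$, consider the event
$$0\le x_0<\theta,\qquad\langle u,x'\rangle<-1,\qquad\langle u',x'\rangle\ge0,\qquad\langle u',x''\rangle\ge0.$$
It has probability at least $c_1\theta$ for a universal $c_1>0$. On it, $f_u=-1$ and $f_{u'}=1$. We set $\theta=3\epsilon/c_1$, so that no hypothesis is $\epsilon$-close to two targets.

**The noise condition.** We must show that $\Pr[|\mu_u|\le2t]\le At^{1/\kappa}$. For $t<\gamma_k/2$, the left side is zero. For $t\ge1/4$, the right side is at least $1$. For the remaining $t$, provided $c^2\le1/(2C_0)$ and $\epsilon\le\epsilon_0(\alpha)$,
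$$\Pr[|\mu_u|\le2t]\le\Pr[|x_0|\le4\theta\sqrt k]\le4\theta\sqrt k\le\sqrt\epsilon\le\gamma_k^{1/\kappa}\le At^{1/\kappa}.$$

**One query.** Let $\mathcal D_0$ have Gaussian marginal and conditional label mean $\nu_0(x_0/\theta)$. Put $H_u=\mu_u-\nu_0(x_0/\theta)$. Given $x_0$, the function $H_u$ is the part of $\mu_u$ of Hermite degree greater than $k$. In particular, $\|H_u\|_2\le1$. The vectors $z_u$ and $z_{u'}$ are $\langle u,u'\rangle$-correlated, so Fact 2.2 gives
$$|\mathbf E[H_uH_{u'}]|\le d^{-(k+1)/4}\qquad(u\ne u').$$

Write a query as $\psi_0(x)+y\psi_1(x)$, where $|\psi_1|\le1$. Its expectations under $\mathcal D_u$ and $\mathcal D_0$ differ by $\mathbf E[\psi_1H_u]$. Suppose this difference exceeds $d^{-k/8}$ in absolute value for $n$ vectors $u$. Summing over them with suitable signs,
$$n^2d^{-k/4}\le\Big\|\sum\pm H_u\Big\|_2^2\le n+n^2d^{-(k+1)/4}.$$
Hence $n\le2d^{k/4}$.

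**Many queries.** Let the oracle answer according to $\mathcal D_0$ whenever this is within the tolerance, and truthfully otherwise. Fix the random coins of an algorithm that makes $q$ queries. For all but $2qd^{k/4}$ vectors $u$, its execution is the same as on $\mathcal D_0$. The output of that execution is $\epsilon$-close to at most one target.

The success probability for a uniformly random $u$ is therefore at most $(2qd^{k/4}+1)/|\mathcal U|$. Since $k\le d^{1/3}$, this forces $q\ge2^{\Omega(\sqrt d)}$.

For setting (b), take $f_u=\phi_0(z_u)$ and $\mu_u=\nu^*(z_u)$, and let $\mathcal D_0$ have uniformly random labels. The noise is $\gamma$-Massart because $\gamma_k\ge\gamma$. The event above, without its condition on $x_0$, shows that distinct targets are at constant distance. The rest of the proof is unchanged. ∎

## 4 Learning the Intersection via Subspace Approximation

We now show that the exponents in Theorem 3.1 are attained. The next theorem implies Theorem 1.4.

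**Theorem 4.1 (Learning Balanced Intersections).** *The class $\mathcal C_d$ can be learned to error $\epsilon$ in time $d^{O(k)}2^{O(k^8)}\mathrm{poly}(1/\epsilon)$, where*

- *$k=2\sqrt{\kappa\log(A/\epsilon)}+O_\alpha(1)$ for $(\alpha,A)$-Tsybakov noise, and*
- *$k=2\sqrt{\log(2/\gamma)}+O(1)$ for $\gamma$-Massart noise.*

*The algorithm has an SQ implementation whose number of queries and inverse tolerance obey a bound of the same form.*

Most of the work goes into reaching constant error. We allow a slightly larger class, since localization changes the angle between the normals.

**Proposition 4.2 (Constant Error).** *Fix $\delta\in(0,1/10)$. Suppose $f=f_{w_1,w_2}$ with $\langle w_1,w_2\rangle\ge-1/2$, and the noise is $(\alpha,A)$-Tsybakov. Let $k\ge k_0(\alpha,\delta)$ be an integer with $A^\kappa\le2^{k^2/4}$. Then, with probability $1-\zeta$, one can find a hypothesis of error at most $7\delta$ in time $d^{O(k)}2^{O_\delta(k^8)}\mathrm{poly}(1/\zeta)$.*

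In Sections 4.1 and 4.2, we assume that $k$ is sufficiently large in terms of $\alpha$ and $\delta$. We set
$$\tau=2^{-k^2},\qquad D=C_2k,\qquad\rho_0=\frac{\delta}{2k},\qquad K=D+\lceil400k^4/\rho_0^2\rceil,$$
where $C_2$ is a sufficiently large universal integer.

The algorithm uses labels for only one operation. Given a known function $|\psi(x,y)|\le2$ and $n$ orthonormal polynomials, it estimates the projection of $\mathbf E[\psi\mid x]$ on their span. By Markov's inequality, empirical coefficients from $4n/(\tau^2\zeta')$ fresh examples give $L^2$ error at most $\tau$ with probability $1-\zeta'$. Proposition 4.2 uses $2^{O(k^2)}$ such estimates. We take $\zeta'=\zeta2^{-O(k^2)}$ and condition on the success of all of them.

### 4.1 Finding the Relevant Subspace

We need two polynomial constructions. The first nearly sign-represents the quadrant.

**Lemma 4.3.** *There is a polynomial $Q(s,t)$ of degree $O(k)$, whose coefficients have $\ell_1$-norm at most $12$, such that:*

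1. *$\phi_0Q\ge1/2$ whenever $1\le|s|,|t|\le2^k$;*
2. *$(\phi_0Q)_-\le\tau\,(2+|s|+|t|)^{O(k)}$ everywhere.*

*Proof.* Let
$$N(t)=\prod_{j=-k}^k\Big(\frac{t+2^j}{1+2^j}\Big)^2,\qquad N_\pm(t)=N(t)\pm N(-t),\qquad R=N_-/N_+,$$
and define
$$Q(s,t)=st\,N_+(s)N_+(t)\,\big(1+R(s)+R(t)\big).$$
The coefficients of $N$ are non-negative and sum to $1$, which gives the coefficient bound. The function $R$ is odd and satisfies $|R|\le1$.

For $t\in[2^{-k},2^k]$, every ratio $|t-2^j|/(t+2^j)$ is at most $1$, and one of them is at most $1/3$. So $N(-t)\le N(t)/9$ and $R(t)\in[0.8,1]$. Checking the four quadrants gives
$$\phi_0Q\ge0.6\,|st|\,N_+(s)N_+(t)\qquad\text{for }2^{-k}\le|s|,|t|\le2^k.$$
This proves Item 2 in that range. It also proves Item 1, since $N_+(t)\ge1$ for $|t|\ge1$.

Outside that range, use $|Q|\le3|st|N_+(s)N_+(t)$. If $|s|<2^{-k}$, then
$$N_+(s)\le2\prod_{j=-k}^0(2^{j+1})^2\le\tau\,2^{O(k)}.$$
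If $|s|>2^k$, multiply the bound on $|Q|$ by $\tau|s|^k\ge1$. The variable $t$ is handled in the same way. ∎

The second construction is a cutoff function. Its proof is in Appendix A.1.

**Lemma 4.4.** *Let $B$ be a closed subset of a subspace $V'$ of dimension at most $2$, and let $k^{-2}\le r\le1$. There is a function $\chi:V'\to[0,1]$ that equals $1$ on $B$ and vanishes at distance greater than $r$ from $B$, and a polynomial $P$ on $V'$ of degree at most $\lceil400k^4/r^2\rceil$, such that*
$$\|(\chi-P)\,p\|_2\le\tau\|p\|_2$$
*for every polynomial $p$ on $\mathbb R^d$ of degree at most $D$.*

Given a subspace $V$, write $x=v+z$ with $v\in V$ and $z\in V^\perp$. Let $r_i=\Pi_{V^\perp}w_i$ be the part of $w_i$ that $V$ misses. Let $\mathcal H_V$ be the space of polynomials of degree at most $K$ in $v$ and at most $D$ in $z$. The next lemma shows that $\mathcal H_V$ detects the missing directions.

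**Lemma 4.5 (Progress).** *Let $G\in\mathcal H_V$ be within $L^2$ distance $\tau$ of the projection of $\mu$ on $\mathcal H_V$, and let $M=\mathbf E[\nabla_zG\,\nabla_zG^\top]$. If $\rho:=\max_i|r_i|\ge\rho_0$, then $r_i^\top Mr_i\ge2\tau$ for some $i$.*

*Proof.* Assume that $\rho=|r_1|$. Write
$$s_i(x)=\langle w_i,x\rangle/\rho=a_i+b_i,\qquad a_i=\langle w_i,v\rangle/\rho,\qquad b_i=\langle r_i,z\rangle/\rho.$$
Each $b_i$ has variance at most $1$, and each $a_i$ has variance at most $\rho_0^{-2}\le k^4$. Let $q_0=Q(s_1,s_2)$, and let $n=O(k)$ be the degree of $Q$. We will reweight $q_0$ so that it has mean zero given $v$ and still correlates with the label.

**Step 1: Two points with opposite labels.** Let $L=C\sqrt k$, where the universal constant $C$ is chosen so that $4e^{-L^2/18}\le9^{-n}/16$. Put $x^+=4L\rho(w_1+w_2)$. Then
$$s_1(x^+)=s_2(x^+)=:\ell\in[2L,8L].$$

Put $x^-=x^+-\lambda r_1/\rho$, where $\lambda\in\{10L,20L\}$. Then $s_1(x^-)=\ell-\lambda$ and $s_2(x^-)=\ell-\lambda\omega$, where $\omega=\langle r_1,r_2\rangle/\rho^2\in[-1,1]$. Since
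$$2(\ell-10L\omega)-(\ell-20L\omega)=\ell,$$
we can choose $\lambda$ so that $|s_2(x^-)|\ge\ell/3$. With this choice,
$$f(x^\pm)=\pm1,\qquad 2L/3\le|s_i(x^\pm)|\le28L.$$

The two points have the same projection $v^*$ on $V$, and $|v^*|\le8L$. Their projections $z_\pm$ on $V^\perp$ have norm at most $28L$.

Let $V'=\mathrm{span}(\Pi_Vw_1,\Pi_Vw_2)$, and call $v$ *good* if $|\Pi_{V'}v-v^*|\le2\rho$. Fix a good $v$, and let $\mathbf E_\pm$ denote expectation over $z\sim\mathcal N(z_\pm,I)$ on $V^\perp$. Except with probability $9^{-n}/16$, each $s_i$ is within $2+L/3$ of $s_i(x^\pm)$. In that case $\pm q_0\ge1/2$, by Lemma 4.3. Cauchy–Schwarz and Fact 2.1 now give
$$\pm\mathbf E_\pm q_0\ge\tfrac12\mathbf E_\pm|q_0|,\qquad\mathbf E_\pm|q_0|\ge\tfrac14.\tag{1}$$

**Step 2: Replacing the shifts by squares.** Let $e_\pm(z)=\exp(\langle z_\pm,z\rangle/2-|z_\pm|^2/4)$. Its square is the density of $\mathcal N(z_\pm,I)$ relative to $\mathcal N(0,I)$. Let $p_\pm$ be its Taylor polynomial of degree $n'$ in $\langle z_\pm,z\rangle$. For $n'\ge4e^2|z_\pm|^2$, Gaussian moment bounds give
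$$\|p_\pm-e_\pm\|_4\le\sum_{j>n'}\big(e|z_\pm|/\sqrt j\big)^j\le2^{-n'}.$$
We also have $\|e_\pm\|_4\le2^{O(k)}$. A change of measure and Fact 2.1 give
$$\mathbf E_zq_0^2\le e^{|z_\pm|^2/2}(\mathbf E_\pm q_0^4)^{1/2}\le2^{O(k)}(\mathbf E_\pm|q_0|)^2.$$
By Hölder's inequality,
$$|\mathbf E_z[q_0(p_\pm^2-e_\pm^2)]|\le2^{O(k)-n'}\,\mathbf E_\pm|q_0|.$$
Choose $n'=O(k)$ so that the factor on the right is at most $1/4$. Then (1) implies
$$m_\pm(v):=\pm\mathbf E_z[q_0p_\pm^2]\ge1/16\qquad\text{for all good }v.$$

**Step 3: A test polynomial.** Define
$$W=m_-p_+^2+m_+p_-^2,\qquad q=q_0W.$$
For every $v$, we have $\mathbf E_zq=m_-m_+-m_+m_-=0$. For good $v$, we have $W\ge0$ and $\mathbf E_z|q|\ge m_-m_+\ge2^{-8}$.

Each $\langle z_\pm,z\rangle$ is a combination of $b_1,b_2$ with coefficients $O(\sqrt k)$. Hence $W$ and $q$ are polynomials in $(a_1,a_2,b_1,b_2)$ of degree at most $2n+2n'\le D$, with coefficients bounded by $k^{O(k)}$. It follows that
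$$\|W\|_2,\quad\|q\|_2,\quad\|\partial q/\partial b_i\|_2\ \le\ k^{O(k)}.\tag{2}$$

Apply Lemma 4.4, with $r=\rho$, to the ball $B\subseteq V'$ of radius $\rho$ about $v^*$. The resulting $\chi$ is supported on good $v$, and $B$ has probability at least $2^{-O(k)}$. By Fact 2.1, we have $\chi|q|\ge2^{-9}$ with probability at least $2^{-O(k)}$. Using Fact 2.3 for the first term below, and Lemma 4.3 with (2) for the second,
$$\begin{aligned}\mathbf E[\mu\chi q]&=\mathbf E[|\mu|\chi|q|]-2\,\mathbf E[|\mu|\chi W(fq_0)_-]\\&\ge2^{-k^2/4-O((1+\kappa)k)}-\tau k^{O(k)}.\end{aligned}$$

**Step 4: Passing to $G$.** We have $Pq\in\mathcal H_V$, $\|Pq\|_2\le2\|q\|_2$ and $\|\mu-G\|_2\le3$. Therefore
$$|\mathbf E[(\mu-G)\chi q]|\le\tau\|Pq\|_2+3\|(\chi-P)q\|_2\le5\tau\|q\|_2.$$
For large $k$, this gives $\mathbf E[G\chi q]\ge2^{-k^2/3}$.

For each $v$, we have $\mathbf E_z[Gq]=\mathrm{Cov}_z(G,q)$ and $\nabla_zq=\sum_i(\partial q/\partial b_i)\,r_i/\rho$. Fact 2.2 and Cauchy–Schwarz yield
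$$2^{-k^2/3}\le\rho^{-1}\sum_{i=1}^2(r_i^\top Mr_i)^{1/2}\,\|\partial q/\partial b_i\|_2.$$
By (2), some $i$ satisfies $r_i^\top Mr_i\ge2^{-2k^2/3}k^{-O(k)}\ge2\tau$. ∎

### 4.2 Reaching Constant Error

**Algorithm 1.**

1. Start with $V=\{0\}$, and repeat the following $\lceil8D/\tau\rceil$ times. Compute $G$ and $M$ as in Lemma 4.5. Add to $V$ the eigenvectors of $M$ with eigenvalue at least $\tau$.
2. Set $g=0$, as a function on $V$.
3. For each of the sets $S=\{g\ge0\}$ and $S=\{g<0\}$, consider the projection of $(\mu-g)\mathbf 1_S$ on the polynomials of degree at most $K$ in $v$. Compute an estimate $R_S$ of it with $L^2$ error at most $\tau$.
4. If $\|R_S\|_2\ge3\tau$ for one of these sets, replace $g$ by $g+R_S\mathbf 1_S$, clip it to $[-1,1]$, and return to Step 3. Otherwise, output $\mathrm{sign}(g)$, where $\mathrm{sign}(0)=1$.

*Proof of Proposition 4.2.* In Step 1, Fact 2.2 gives $\mathrm{tr}\,M\le D\|G\|_2^2\le4D$. So the added subspace $E$ has dimension at most $4D/\tau$. While $\rho\ge\rho_0$, Lemma 4.5 gives an $i$ with
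$$2\tau\le r_i^\top Mr_i\le\tau+4D\,|\Pi_Er_i|^2.$$
The quantity $|r_1|^2+|r_2|^2$ starts at $2$ and never increases. In each such round it drops by at least $\tau/(4D)$. Hence Step 1 ends with $\rho<\rho_0$. Throughout, $\dim V\le2^{O(k^2)}$, and so
$$\dim\mathcal H_V\le(d+1)^D(\dim V+1)^K\le d^{O(k)}2^{O_\delta(k^8)}.$$

An update in Step 4 lowers $\|\mu-g\|_2^2$ by at least $\|R_S\|_2^2-2\tau\|R_S\|_2\ge3\tau^2$, and clipping cannot raise it. So there are at most $\tau^{-2}$ updates. This proves the running time.

To bound the error, define the following subsets of $V'$:
$$B_+=\{\min_i\langle w_i,v\rangle\ge2\delta\},\qquad B_-=\{\min_i\langle w_i,v\rangle\le-2\delta\}.$$
Since $|\Pi_Vw_i|\ge0.9$, their union has probability at least $1-4\delta$. Since $\rho<\delta/(2k)$, both $|\langle r_i,z\rangle|$ are less than $\delta$ except with probability $4e^{-2k^2}\le\tau$. Outside this exceptional event, $f=\pm1$ on the $\delta$-neighborhood of $B_\pm$.

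Apply Lemma 4.4 to $B_-$ with $r=\delta$, and let $S=\{g\ge0\}$. At termination, the projection in Step 3 has norm at most $4\tau$. Therefore
$$|\mathbf E[(\mu-g)\mathbf 1_S\chi]|\le4\tau\|P\|_2+2\tau\le10\tau.$$
As $g\ge0$ on $S$, it follows that
$$-10\tau\le\mathbf E[\mu\mathbf 1_S\chi]\le-\mathbf E[|\mu|\mathbf 1_{S\cap B_-}]+2\tau.$$
For large $k$, Fact 2.3 then gives $\Pr[S\cap B_-]\le\delta$. The symmetric argument gives $\Pr[\{g<0\}\cap B_+]\le\delta$. The total error is at most $4\delta+2\delta+\tau\le7\delta$. ∎

### 4.3 Reducing the Error by Localization

The *Chow parameters* of a function $F$ are $\mathbf E[Fx]$ and $\mathbf E[F(xx^\top-I)]$. We measure their errors in the Euclidean and operator norms. Equivalently, we take the largest error in $\mathbf E[Fp]$ over the test polynomials $p=\langle u,x\rangle$ and $p=\langle u,x\rangle^2-1$ with $|u|=1$. The following lemma is proved in Appendix A.2.

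**Lemma 4.6.** *Let $f_{w_1,w_2}\in\mathcal C_d$ and $F=\mathbf 1\{f_{w_1,w_2}=1\}$. Given the Chow parameters of $F$ to error $\Delta$, one can efficiently compute unit vectors within $C_3\Delta$ of $w_1,w_2$, in some order. Here $C_3$ is a universal constant.*

*Proof of Theorem 4.1.* We choose a large universal constant $T\ge8$, and then a sufficiently small universal constant $\delta$.

First run Algorithm 1 on the original distribution. By Cauchy–Schwarz, the indicator of its positive region has Chow parameters within $O(\sqrt\delta)$ of those of $F$. We estimate them from unlabeled Gaussian points. Lemma 4.6 then gives unit vectors with $|\hat w_i-w_i|\le1/T$.

Now suppose that $|\hat w_i-w_i|\le\theta$ for both $i$, where $\epsilon\le\theta\le1/T$. We show how to halve $\theta$. Put $\sigma=T\theta$.

**Localizing.** For $i=1,2$, accept an example with probability $\exp(-(\sigma^{-2}-1)\langle\hat w_i,x\rangle^2/2)$. The acceptance rate is $\sigma$. Accepted points follow $\mathcal N_i=\mathcal N(0,\Sigma_i)$, where $\Sigma_i=I-(1-\sigma^2)\hat w_i\hat w_i^\top$.

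The density of $\mathcal N_i$ relative to $\mathcal N(0,I)$ is at most $1/\sigma$ everywhere. It is at least $1/(2\sigma)$ on the band $Z_i=\{|\langle\hat w_i,x\rangle|\le\sigma\}$. In the Tsybakov case, the accepted examples therefore have $(\alpha,A/\epsilon)$-Tsybakov noise. In the Massart case, they still have $\gamma$-Massart noise, which is $(1/2,2/\gamma)$-Tsybakov. In both cases, the stated value of $k$ meets the requirement of Proposition 4.2.

Apply $\Sigma_i^{-1/2}$ to make the accepted points standard Gaussian. The normals become proportional to $\Sigma_i^{1/2}w_1$ and $\Sigma_i^{1/2}w_2$. The $i$-th of these makes an angle at most $2\theta/\sigma=2/T$ with $\hat w_i$. The other makes an angle at most $\pi/2+2/T$ with $\hat w_i$, because $\langle w_{3-i},\hat w_i\rangle\ge-\theta$ and the map only shrinks the $\hat w_i$-component. So the angle between the new normals is at most $2\pi/3$. Proposition 4.2 applies and yields a hypothesis $h_i$ with error at most $7\delta$ under $\mathcal N_i$.

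**Combining.** Define a $\{0,1\}$-valued function $H$ by following $h_1$ on $Z_1$, $h_2$ on $Z_2\setminus Z_1$, and $f_{\hat w_1,\hat w_2}$ elsewhere. Let $p$ be a test polynomial. Its second moment under each $\mathcal N_i$ is $O(1)$. By the density bound and Cauchy–Schwarz, the two bands contribute $O(\sigma\sqrt\delta)$ to $\mathbf E[|H-F||p|]$.

Outside the bands, $H\ne F$ requires $\langle w_i,x\rangle$ and $\langle\hat w_i,x\rangle$ to have different signs for some $i$. Write $\langle w_i,x\rangle=a\langle\hat w_i,x\rangle+b\xi$, where $a\ge1/2$, $|b|\le\theta$, and $\xi$ is a standard Gaussian independent of $\langle\hat w_i,x\rangle$. A disagreement then implies
$$T\theta<|\langle\hat w_i,x\rangle|\le2\theta|\xi|.$$
Given values of these two variables in this range, the conditional mean of $|p|$ is $O(\xi^2)$. So the region outside the bands contributes
$$O(\theta)\,\mathbf E\big[|\xi|^3\mathbf 1\{|\xi|>T/2\}\big]=O(\theta/T).$$

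The Chow parameters of $H$ and $F$ thus differ by $O(T\sqrt\delta+1/T)\,\theta$. By our choice of constants, this is at most $\theta/(4C_3)$. We estimate the Chow parameters of $H$ to the same accuracy, using $\mathrm{poly}(d/\epsilon)$ unlabeled points. Lemma 4.6 returns vectors within $\theta/2$ of the normals.

**Conclusion.** After $O(\log(1/\epsilon))$ stages, we have $|\hat w_i-w_i|\le\epsilon$. Each pair $\hat w_i,w_i$ then makes an angle at most $\pi\epsilon/2$, so $f_{\hat w_1,\hat w_2}$ has error at most $\epsilon$. Give each randomized subroutine failure probability $c'\epsilon$, for a small constant $c'$. A union bound gives success probability $2/3$ within the claimed time.

Finally, each use of the labels estimates the mean of a bounded function times a polynomial of unit $L^2$ norm. Clipping that polynomial at $\pm1/t$ changes the mean by $O(t)$. Rejection sampling can be replaced by multiplying the query by the acceptance probability and dividing the answer by $\sigma$. Hence statistical queries suffice, with tolerance inverse-polynomial in the running time. ∎

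## References

- [BRS95] R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. *JCSS*, 1995.
- [DGT19] I. Diakonikolas, T. Gouleakis, C. Tzamos. Distribution-independent PAC learning of halfspaces with Massart noise. arXiv:1906.10075.
- [DIKM26] I. Diakonikolas, G. Iakovidis, D. Kane, M. Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264.
- [DIKZ25] I. Diakonikolas, G. Iakovidis, D. Kane, N. Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv:2502.09525.
- [DKKTZ20] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. A polynomial time algorithm for learning halfspaces with Tsybakov noise. arXiv:2010.01705.
- [DKKTZ21] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. *COLT*, 2021.
- [DKKTZ22] I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, N. Zarifis. Learning general halfspaces with general Massart noise under the Gaussian distribution. arXiv:2108.08767.
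- [DKPZ21] I. Diakonikolas, D. Kane, T. Pittas, N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals. arXiv:2102.04401.
- [DKS17] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.
- [DKS18] I. Diakonikolas, D. Kane, A. Stewart. Learning geometric concepts with nasty noise. *STOC*, 2018.
- [DKTZ20a] I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Learning halfspaces with Massart noise under structured distributions. arXiv:2002.05632.
- [DKTZ20b] I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis. Learning halfspaces with Tsybakov noise. arXiv:2006.06467.
- [HKRR18] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.
- [Kea98] M. Kearns. Efficient noise-tolerant learning from statistical queries. *JACM*, 1998.
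- [KOS08] A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. *FOCS*, 2008.
- [KSV24] A. Klivans, K. Stavropoulos, A. Vasilyan. Learning intersections of halfspaces with distribution shift: improved algorithms and SQ lower bounds. arXiv:2404.02364.
- [MN06] P. Massart, É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 2006.
- [MP69] M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.
- [New64] D. Newman. Rational approximation to $|x|$. *Michigan Mathematical Journal*, 1964.
- [NT22] R. Nasser, S. Tiegel. Optimal SQ lower bounds for learning halfspaces with Massart noise. arXiv:2201.09818.
- [O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- [OS10] R. O'Donnell, R. Servedio. New degree bounds for polynomial threshold functions. *Combinatorica*, 2010.
- [She13] A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 2013.
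- [Tsy04] A. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 2004.

## A Omitted Proofs

### A.1 Proof of Lemma 4.4

Let $\sigma=r/(10k)$ and $\lambda=\sqrt{1-\sigma^2}$. For $x\in V'$, let $\varphi(x)$ be the probability, given $x$, that $x^\lambda$ lies within distance $r/2$ of $B$. Define $\chi$ to be $1$ on $B$, $0$ at distance greater than $r$ from $B$, and $\varphi$ elsewhere. Then
$$|\chi(x)-\varphi(x)|\le\Pr\big[\,|x^\lambda-x|\ge r/2\ \big|\ x\,\big].$$
The vector $x^\lambda-x$ is a centered Gaussian in at most two dimensions, with variance at most $2\sigma^2$ in each. Hence $\|\chi-\varphi\|_4^4\le e^{-r^2/(16\sigma^2)}\le e^{-6k^2}$. For large $k$, Fact 2.1 gives
$$\|(\chi-\varphi)p\|_2\le e^{-3k^2/2}\,3^{D/2}\|p\|_2\le\tfrac\tau2\|p\|_2.$$

Let $P$ be the Hermite truncation of $\varphi$ at degree $J=\lceil4k^2/\sigma^2\rceil=\lceil400k^4/r^2\rceil$. By Fact 2.2, $\|\varphi^{=j}\|_2\le e^{-\sigma^2j/2}$. Hölder's inequality and Fact 2.1 give
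$$\|\varphi^{=j}p\|_2\le\|\varphi^{=j}\|_{2+2/j}\,\|p\|_{2j+2}\le e^{1-\sigma^2j/2}(2j+1)^{D/2}\|p\|_2.$$
Since $J\le k^{O(1)}$ and $D=O(k)$, for large $k$ we have $(2j+1)^{D/2}\le e^{\sigma^2j/4}$ for all $j>J$. Summing over these $j$,
$$\|(\varphi-P)p\|_2\le4\sigma^{-2}e^{1-k^2}\|p\|_2\le\tfrac\tau2\|p\|_2.$$
Adding the two bounds proves the lemma. ∎

### A.2 Proof of Lemma 4.6

We may assume that $\Delta$ is less than a small constant, since otherwise any unit vectors suffice. Write $w_{1,2}=u\cos\beta\pm n\sin\beta$, where $u,n$ are orthonormal and $\beta\in[0,\pi/4]$. In their plane, the positive region is the wedge of half-angle $\pi/2-\beta$ about $u$. Integration in polar coordinates gives
$$\mathbf E[Fx]=\frac{\cos\beta}{\sqrt{2\pi}}\,u,\qquad \Gamma:=\mathbf E[F(xx^\top-I)]=\lambda(uu^\top-nn^\top),\qquad\lambda=\frac{\sin\beta\cos\beta}{\pi}.$$
The first identity gives $u\cos\beta$, and hence $\cos\beta\ge1/\sqrt2$, to error $O(\Delta)$.

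Let $-\hat\lambda$ be the least eigenvalue of the symmetrized estimate of $\Gamma$, and let $\hat n$ be a corresponding unit eigenvector. Weyl's inequality gives $|\hat\lambda-\lambda|\le\Delta$, so $|(\Gamma+\lambda I)\hat n|\le2\Delta$. The matrix $\Gamma+\lambda I$ annihilates $n$, and its eigenvalues on $n^\perp$ are at least $\lambda$. Thus $\lambda|\Pi_{n^\perp}\hat n|\le2\Delta$, and $\hat\lambda\hat n$ is within $O(\Delta)$ of $\lambda n$ or $-\lambda n$.

Substitute these estimates into
$$w_{1,2}=u\cos\beta\pm\frac{\pi\lambda n}{\cos\beta}$$
and normalize. The resulting vectors have error $O(\Delta)$, and the sign ambiguity only exchanges them. ∎
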